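# Deciding Equivalence of Closure-Free Recursive Programs and of Deterministic Pushdown Automata over Ordered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that contextual equivalence is decidable, at all types, for higher-order stateful programs whose functions capture no local variables or local locations, and whose integers are only stored, passed and compared. Such programs may use unbounded recursion, re-entrant callbacks and unbounded integers. The recursive calls of the two programs need not be synchronised. The result rests on an extension of Sénizergues' theorem: language equivalence is decidable for deterministic pushdown automata that keep rational numbers in registers and on the stack, and compare them by order. In both settings we compute a bound on the length of a shortest counterexample, so a bounded check becomes a decision procedure. We give no complexity estimate for this bound.

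**Keywords:** Contextual equivalence · bounded checking · up-to techniques · deterministic pushdown automata · ordered data.

## 1 Introduction

Two program phrases are contextually equivalent when no surrounding program can tell them apart. In a higher-order language with state, the surrounding program can supply callbacks and use them to re-enter the phrase. Koutavas, Lin and Tzevelekos [7] explore these interactions up to a bound in their tool Hobbit. Their up-to techniques often make the exploration finite, and it then proves equivalence.

They leave two obstacles open: well-bracketed state and inner recursion. Their later work [8] addresses the first, using the fact that the two programs have stacks of pending callbacks that move in step. Stacks of internal calls need not move in step, and two independent stacks can simulate a Turing machine. The frames on these stacks also hold integers, so there are infinitely many of them.

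In this paper we show that bounded checking is nevertheless complete for a class of programs with both features. We call them *modules* (Sec. 3). As in C, their functions may be passed, returned and stored, but cannot capture local variables or local locations. Their integers are unbounded and may be compared, but there is no arithmetic. Types and contexts are unrestricted. Contextual equivalence of modules is decidable (Thm. 4), and it becomes undecidable if either restriction is dropped.

The main work is a theorem about automata (Sec. 4): *equivalence of deterministic pushdown automata over $(\mathbb Q,<)$ is decidable* (Thm. 7). Proofs for finite alphabets eliminate, one at a time, finitely many unknowns that describe the lower part of a stack. With data there are infinitely many unknowns. We eliminate them one orbit at a time (Sec. 5), which requires the lower stack to look symmetric from above. An arbitrary stack does not. Our key step is to choose a shortest counterexample whose data are *separated* along a tree of intervals (Sec. 6). This restores the symmetry often enough to bound the length of the counterexample (Sec. 7).

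*Related work.* Sénizergues [12] decided equivalence of deterministic pushdown automata over finite alphabets. We do not use his theorem as a black box, but we follow the architecture that he, Stirling [13] and Jančar [6] developed. Shortcuts, pivots and stairs adapt their balancing argument, and Lem. 10 is a version of Stirling's extension theorem with symmetries. The new ingredients are the choice of counterexample (Lem. 13) and its combination with that argument (Lems. 14 and 18).

For pushdown automata with data, reachability is decidable with equality [11] and with order [2]. Bisimilarity of nondeterministic ones is undecidable already with equality [10]. We know of no earlier equivalence procedure for deterministic ones with order.

For programs, Murawski, Ong and Walukiewicz [16] reduce equivalence in a fragment of Idealized Algol with ground recursion and finite data to Sénizergues' theorem. The decidable class of [8] bounds the size of configurations apart from pending callbacks, which excludes unbounded inner recursion and unbounded integers. Bunting and Murawski [1] allow closures, but assume finite data, no recursion, and contexts with continuations. SyTeCi [5] treats recursive calls that can be synchronised. Regression verification [4] handles arithmetic by proof rules that are necessarily incomplete.

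## 2 High-Level Intuitions

**Example 1.** Both programs below call `get` until it returns a non-positive integer. They then pass to `put`, latest first, each positive input that is larger than all later inputs.

```
M = let rec f (get, put) =
      let x = get () in
      if x <= 0 then 0
      else let y = f (get, put) in
           if y < x then (put x; x) else y
    in fun p -> f p; ()

N = let rec g (get, put, x, y) =
      if y <= 0 then (put x; 0)
      else if x <= y then y
      else g (get, put, x, g (get, put, y, get ())) in
    let rec h (get, put, y) =
      if y <= 0 then () else h (get, put, g (get, put, y, get ()))
    in fun (get, put) -> h (get, put, get ())
```

Program $M$ keeps every input until the end, while $N$ discards an input once it is dominated. Their calls return at different times and they compare different pairs of integers. They are equivalent because order is transitive. Both are modules once `f`, `g` and `h` are inlined.

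Suppose two automata first differ on a very long word. As they read it, the length of the shortest word distinguishing their configurations keeps falling. We seek a contradiction by showing that some late pair of configurations must agree at least as well as the earlier pairs.

We first align the stacks. Suppose one side reads a factor $z$, although a shorter word $u$ would take it to the same configuration. If the other side started this factor in configuration $Y$, the discrepancy also occurs between "$Y$ after $u$" and "$Y$ after $z$". Both are small perturbations of one stack. Repeating this step gives many pairs over a common lower stack $\gamma$.

Each pair imposes an approximate equation on the unknown languages $L(q\gamma)$, where $q$ ranges over states with their register contents. Suppose the values above $\gamma$ occupy only boundedly many places relative to the values of $\gamma$. We can then move them within those places without disturbing $\gamma$, so each equation holds for a whole orbit of unknowns. There are boundedly many orbits, and hence boundedly many useful equations.

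## 3 Language and Semantics

We use the call-by-value language $\lambda^{\mathsf{imp}}$ of [7]. Its types are built from `unit`, `bool` and `int` by products and arrows. Values are constants, variables, tuples of values, and recursive abstractions $\mathsf{fix}\,f(x).e$. Expressions add tuples, primitive operations, application, conditionals, a primitive `let` for tuples, and the forms $\mathsf{ref}\ l=v\ \mathsf{in}\ e$, $\,!l$ and $l:=e$. Locations hold values of any type, but are not themselves values. We read sequencing and single-variable `let` as uses of the primitive `let`.

For closed expressions of the same type, $M\equiv N$ means that no context of type `unit` terminates with one and diverges with the other.

**Definition 2 (Module).** A *module* is a closed expression $\mathsf{ref}\ l_1=v_1\ \mathsf{in}\cdots\mathsf{ref}\ l_r=v_r\ \mathsf{in}\ e$ that is:

- *closure-free*: each abstraction in it has no free locations other than $l_1,\dots,l_r$, and no free variables other than the names $f$ of enclosing abstractions;
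- *comparison-only*: each primitive operation in it that takes or returns an integer is one of $<,\le,=,\ne,\ge,>$.

In the labelled transition system (LTS) of [7], the program is the *proponent* and the context is the *opponent*. Opponent functions are abstract names $\alpha$. A configuration has a store, an indexed environment $\Gamma$ of disclosed functions, a stack $K$ of evaluation contexts and, on the proponent's turn, an expression. The *pattern* of a value keeps its constants and replaces each function by a fresh index. Besides internal reductions there are four moves.

- At $E[\alpha\,v]$, the proponent calls $\alpha$ with the pattern of $v$, adds the functions of $v$ to $\Gamma$, and pushes $E$.
- At a value $v$, the proponent returns its pattern and extends $\Gamma$ likewise.
- The opponent calls an index $i$ with a value $u$, giving the expression $\Gamma(i)\,u$.
- The opponent returns a value $u$, popping $E$ and giving $E[u]$.

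Here $u$ is any value of the right type whose functions are distinct fresh names. A trace is *complete* if it ends on the opponent's turn with $K$ empty.

**Theorem 3 (Laird [9], in the form stated in the appendix of [7]).** $M\equiv N$ iff $M$ and $N$ have the same complete traces.

**Theorem 4 (Completeness of Bounded Checking).** Given modules $M,N$ of the same type, one can compute $n$ such that $M\equiv N$ iff they have the same complete traces of length at most $n$. Moreover, $M\equiv N$ is decidable.

*Remark 5.* With increment and decrement, programs can simulate two-counter machines. They can also do so with closures and no integers. Initialise `l` to `fun () -> false`, increment it by `let g = !l in l := (fun () -> l := g; true)`, and test and decrement it by `!l ()`. In both cases equivalence to a diverging program is undecidable.

## 4 Pushdown Automata with Ordered Data

From now on, *values* are rationals. Let $\mathrm{Aut}$ be the group of increasing bijections of $\mathbb Q$, and let $\mathrm{Aut}_S$ be the subgroup fixing $S$ pointwise. Orbits of tuples are order types, so there are computably many of each length. The *gaps* of a finite set $S$ are the maximal open intervals disjoint from it. Its *regions* are its points and its gaps.

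**Definition 6 (Ordered DPDA).** A letter consists of a tag from a finite set and one value. States $q$ and stack symbols $Z$ consist of a tag from a finite set and $k$ values. A *mode* is a pair $(q,Z)$.

There are finitely many rules. A *silent* rule applies to a mode, and a *reading* rule to a mode and a letter. A rule tests their tags and the order type of their values. It replaces $q$ by a state and the top symbol $Z$ by a word of stack symbols, copying each new value from a specified old one. At most one rule applies in any situation, and a mode with a silent rule has no reading rule.

An $\mathrm{Aut}$-invariant set of modes without silent rules is *accepting*. The language $L(q\gamma)$ consists of the words on which the run from configuration $q\gamma$ ends in an accepting mode.

**Theorem 7 (Decidability).** Given an ordered DPDA and two configurations, one can compute $n$ such that their languages are equal iff they agree on all words of length at most $n$. In particular, language equivalence is decidable.

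The second claim follows from the first by trying every order type relative to the values in the two configurations. Thm. 4 follows from Thm. 7 and the next proposition.

**Proposition 8.** From modules $M,N$ of the same type one can compute an ordered DPDA and two configurations whose languages are equal iff $M\equiv N$. If the languages differ on a word of length $n$, then $M,N$ differ on a complete trace of length at most $n$ (proof in Appendix A).

**Lemma 9 (Normal Form).** In Thm. 7 we may assume the following (proof in Appendix A). Silent rules only pop. Every other mode can read every letter. The initial configurations have one stack symbol and positive integer values, and no run from them empties the stack.

Fix such an automaton with inequivalent initial configurations, and let $m$ be the length of a shortest distinguishing word. A *constant* is a number computable from the automaton without knowing $m$. We must bound $m$ by a constant.

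Let $c\ge2$ bound the lengths of the stack words in rules. Let $O$ be the number of orbits of triples (mode, mode, state), and put
$$d=c^{O},\qquad \ell=cd,\qquad B=6(\ell+1).$$
We write $Y\cdot u$ for the configuration reached from $Y$ by reading $u$ and performing all ensuing silent steps. Its *height* is the length of its stack. Each letter raises the height by less than $c$.

## 5 Up-to Techniques

To reason about the top of a stack alone, we use trees with unknowns. A *variable* is an expression $q[u]$, with $q$ a state and $u$ a word of length at most $\ell$. We keep one copy of each variable for each side of a pair, and call the resulting set $\mathcal V$.

A *tree* has leaves labelled by variables, and inner nodes labelled 0 or 1 with one child for each letter. Trees may be infinite, and their nodes are addressed by words. A tree without leaves is a language. A *substitution* maps variables to trees, and an *assignment* maps them to languages.

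The *level* $\mathrm{lev}(E,F)$ is the least depth at which the labels of $E$ and $F$ differ, or $\infty$. We write $E\equiv_nF$ if the level is at least $n$, and extend this pointwise to assignments. The group $\mathrm{Aut}$ acts on all these objects and preserves levels.

The tree $[\![q\beta]\!]$ records acceptance along runs from $q\beta$. It has a leaf $p[\varepsilon]$ wherever the run empties $\beta$ in state $p$. The tree $[\![q[u]\beta]\!]$ is its subtree at $u$; if instead $u=u_0u_1$ meets a leaf $p[\varepsilon]$ at $u_0$, it is the leaf $p[u_1]$. A stack word $\delta$ acts as the substitution $p[v]\mapsto[\![p[v]\delta]\!]$, and
$$[\![q[u]\beta\delta]\!]=[\![q[u]\beta]\!]\,\delta .$$

A *head* is a pair $P=(q[u]\beta,\ q'[u']\beta')$, which we also read as a pair of trees. A *tail* is a pair of stacks. It gives the assignment $p[v]\mapsto v^{-1}L(p\gamma)$, where $\gamma$ is the stack of the relevant side.

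### Up to Extension

The following technique deduces agreement of a pair from agreement of earlier pairs, without loss of level.

**Lemma 10 (Up to Extension).** For each $K$ one can compute $R$ with the following property. Let $|S|\le K$. For $r<R$, let $\varphi_r(Q)=(\pi_rQ)\zeta_r$, where $\pi_r\in\mathrm{Aut}$ and $\zeta_r$ is a substitution. Let $Q_0,\dots,Q_R$ be pairs of trees and $\mathcal H_0,\dots,\mathcal H_R$ be $\mathrm{Aut}_S$-invariant sets of such pairs, with
$$Q_{r+1}=\varphi_r(Q_r),\qquad \mathcal H_r\cup\{Q_r\}\cup\varphi_r(\mathcal H_r)\subseteq\mathcal H_{r+1}.$$
For every assignment $\sigma$ and $\lambda\in\mathbb N$, if $\mathrm{lev}(Q\sigma)\ge\lambda$ for all $Q\in\mathcal H_R$, then $\mathrm{lev}(Q_R\sigma)\ge\lambda$ (proof in Appendix B).

### Finding Repetitions

Lem. 10 needs nested repetitions, and these must start at places where symmetry is available. The *length* of an integer interval $[a,b]$ is $b-a$.

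**Definition 11 (Window System).** Let $f,g$ be computable functions with $f(n)>n$. An *$(f,g)$-window system* is a family of coloured integer intervals, called *windows*, such that:

1. initial segments of windows are windows;
2. every window $[a,b]$ of length at least $f(n)$ contains a window of length $n$ starting after $a$;
3. windows of length $n$ have colours in $\{1,\dots,g(n)\}$.

An *$R$-fold repetition* consists of a window $[a,a+n_R]$ and numbers $0=n_0<\dots<n_R$ with the following property. For each $r<R$, putting $a_r=a+n_{r+1}-n_r$, the interval $[a_r,a_r+n_r]$ is a window of the same colour as $[a,a+n_r]$.

**Lemma 12 (Recurrence).** From $f,g,R$ one can compute $\Lambda$ such that every $(f,g)$-window system with a window of length $\Lambda$ has an $R$-fold repetition (proof in Appendix B).

## 6 Separation of Data

A set $S$ *separates* two sets of values if no gap of $S$ meets both. A *decomposition* of an integer interval is a binary tree of intervals. Its root is the whole interval, its leaves are singletons, and each inner node is the disjoint union of its children.

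Given a word with values $w_1,\dots,w_m$, the values *dated* $j$ are
$$w_j+iB^{-j}\qquad(i\in\mathbb Z,\ |i|\le\ell).$$
The initial values and 0 are dated 0. A value may have several dates.

**Lemma 13 (Separated Counterexample).** There are a distinguishing word $w$ of length $m$ and, if $m>0$, a decomposition of $[1,m]$ such that (proof in Appendix C):

1. each $w_j$ equals $v$ or $v+(\ell+1)B^{-j}$, where $v$ is 0, an initial value, or some $w_i$ with $i<j$;
2. for each node $I$, a set $S_I$ of at most $10(c+2)k+5$ values separates the values dated in $I$ from those dated outside $I$.

We fix this $w$, and write $w(s,t]$ for its factor at positions $s+1,\dots,t$. By item 1, all values dated at most $j$ are multiples of $B^{-j}$.

A pair of configurations is *valid at time $t$* if:

- each is reachable from an initial configuration, and their values are dated at most $t$;
- $w(t,m]$ is a shortest word distinguishing them.

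The initial pair is valid at time 0, and reading the next letter preserves validity. Given a valid pair, $h_1(r)$ and $h_2(r)$ denote the heights of its two sides at time $r$ as they read the rest of $w$.

Side $i$ *undercuts* time $r$ at a later time $r'$ if $h_i(r')<h_i(r)$. If $r'$ is the first such time, then $(r,r']$ is an *excursion*, of length $r'-r$. A *hill* is an excursion of length between $d$ and $\ell$. An excursion consists of one letter followed by at most $c$ excursions. A minimal excursion of length at least $d$ therefore has length at most $1+c(d-1)$. Hence *every excursion of length at least $d$ contains a hill*.

**Lemma 14 (Up to Shortcuts).** Let $(X,Y)$ be valid at time $s$, let $(s,t]$ be a hill of $X$, and put $z=w(s,t]$. There is a word $u$ shorter than $z$, with values dated in $(s,t]$, such that $(Y\cdot u,\ Y\cdot z)$ is valid at time $t$ (proof in Appendix C).

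## 7 From Bounded Checking to a Decision Procedure

A time $r$ is an *$n$-stair* of a side if $r+n\le m$ and that side does not undercut $r$ by time $r+n$. We first show that the two sides cannot both avoid descending for long.

**Lemma 15.** There is a constant $L\ge d$ with the following property. If $r$ is an $L$-stair of side 2 of a valid pair, then $h_1(r'')<h_1(r')-c(d+1)$ for some $r\le r'<r''\le r+L$.

*Proof.* Suppose that $L$ lacks the property. We bound $L$ by a constant.

Let the windows be the intervals $[a,b]\subseteq[r,r+L]$ in which side 2 does not undercut $a$. Condition 2 of Def. 11 holds with $f(n)=cn+1$. Indeed, start at $a+1$, and whenever the current time is undercut within $n$ steps, move to the time that undercuts it. This happens at most $c-1$ times.

The tail at time $a$ consists of the bottom $\min_{[a,r+L]}h_1-1$ symbols of side 1 and all but the top symbol of side 2. It is untouched during any window starting at $a$. Let $P_{a,j}$ be the head above this tail at time $a+j$. Its stack words have length at most $c(d+1+j)+1$. Colour $[a,a+n]$ by the orbit of $(P_{a,0},\dots,P_{a,n})$.

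Take $R$ from Lem. 10, with $K$ bounding the number of values in $P_{a,0}$. If $L$ reaches the bound of Lem. 12, there is an $R$-fold repetition, given by $a$ and numbers $n_i,a_i$. Let $\pi_i$ witness the $i$-th equality of colours. Let $\zeta_i$ be the part of the tail at $a_i$ that lies above the tail at $a$.

Let $S$ be the set of values of $P_{a,0}$, and put $Q_i=P_{a,n_i}$. Let $\mathcal H_i$ consist of the pairs of subtrees of $P_{a,0}$ at words $v$ that are inner nodes of both trees and satisfy $|v|<n_i$. These sets are $\mathrm{Aut}_S$-invariant. The map $\varphi_i$ sends the pair at $v$ to the pair at $w(a,a_i]\,\pi_i(v)$, so the hypotheses of Lem. 10 hold.

Over the tail at $a$, each member of $\mathcal H_R$ has level greater than $m-a-n_R$, while $Q_R$ has exactly that level. This contradicts Lem. 10. ∎

**Lemma 16 (One Round).** The sides of a pair valid at time $t$ can be numbered so that, for some $s\in[t,m]$:

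1. either $s=m$, or side 1 has a hill starting at $s$;
2. $s-t\le L\,h_2(t)$ and $h_2(s)\le cL+\min_{[t,s]}h_2$.

*Proof.* Let $r_0\ge t$ be the first $d$-stair of either side, and call that side 1. Among its hills starting at or after $r_0$, choose one that ends first, and let $s$ be its start. If there is no such stair or hill, put $s=m$.

It suffices to show that side 2 has no $L$-stair $r\in[t,s-L]$, since it then undercuts each such time within $L$ steps. This is clear if $r_0$ does not exist or $r<r_0$. For $r\ge r_0$ it follows from Lem. 15, once we show that $h_1$ drops by at most $c(d+1)$ within $[r_0,s]$.

No $d$-stair of side 1 in $[r_0,s]$ is undercut by time $s$, as the resulting excursion would contain a hill ending by time $s$. Now suppose $r_0\le r'<r''\le s$ and $h_1(r')>h_1(r'')+c(d+1)$. Since $h_1(r_0)\le h_1(r'')$, there is a last $r_1\in[r_0,r')$ with $h_1(r_1)\le h_1(r'')$. Choose $r_2\in(r_1,r']$ of least height. Then
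$$h_1(r'')<h_1(r_2)\le h_1(r'')+c,$$
so $r'-r_2>d$. Thus $r_2$ is a $d$-stair that is undercut at $r''$, a contradiction. ∎

Repeated rounds will produce the following structure. A single stack used as a tail is used on both sides. Put $H=c(\ell+L)+1$.

**Definition 17 (Ladder).** A *ladder* with $n$ rungs consists of heads $P_i$, times $1\le\tau_1<\dots<\tau_n\le m$, and stacks $\gamma_1=\varepsilon$, $\gamma_{i+1}=\delta_i\gamma_i$, such that:

1. $\delta_i$ and the stack words of $P_i$ have length at most $H$;
2. $\mathrm{lev}(P_i\gamma_i)=m-\tau_i$;
3. the values of $P_i$ and $\gamma_i$ are dated at most $\tau_i$;
4. each value of $P_{i+1}$ or $\delta_i$ occurs in $P_i$ or is dated in $(\tau_i,\tau_{i+1}]$.

**Lemma 18.** The number of rungs of a ladder is bounded by a constant.

*Proof. Windows.* For each node $I$ from Lem. 13, consider $\{i:\tau_i\in I\}$. The nonempty sets of this form are the nodes of a decomposition of $[1,n]$; call them *blocks*. For $a\ge2$, let $e(a)$ be the largest $b\ge a$ such that $[a^-,a-1]$ and $[a^-,b]$ are both blocks for some $a^-$. It exists, as the least block containing $a-1$ and $a$ shows. The windows are the intervals $[a,b]$ with $b\le e(a)$. In particular, $[2,n]$ is a window.

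Condition 2 of Def. 11 holds with $f(j)=2j+2$. Indeed, the parent of $[a^-,a-1]$ is some $[a^-,a'-1]$, and its other child is $[a,a'-1]$. So $[a+1,a'-1]$ and $[a',e(a)]$ are windows whenever they are nonempty, and together they cover $[a+1,e(a)]$.

*Symmetry.* For $a+j\le e(a)$, put $P_{a,j}=P_{a+j}\delta_{a+j-1}\cdots\delta_a$, so that $P_{a,j}\gamma_a=P_{a+j}\gamma_{a+j}$. We claim that the values of all these heads meet only a constant number of regions of the set of values of $\gamma_a$.

Let $I'\subset I$ be nodes giving the blocks $[a^-,a-1]$ and $[a^-,e(a)]$. By condition 4, each value of $P_{a,j}$ occurs in $P_a$ or is dated in $(\tau_a,\tau_{e(a)}]\subseteq I\setminus I'$. Next, write
$$\gamma_a=\delta_{a-1}\,(\delta_{a-2}\cdots\delta_{a^-})\,\delta_{a^--1}\,\gamma_{a^--1},$$
omitting the last two factors if $a^-=1$. Each value of the bracketed factor occurs in $P_{a^-}$ or is dated in $I'$. The values of $\gamma_{a^--1}$ are dated before $I$.

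Let $S^*$ consist of $S_I$, $S_{I'}$ and the values of $P_a,P_{a^-},\delta_{a-1},\delta_{a^--1}$. Its size is bounded by a constant, and it separates the values of the heads from those of $\gamma_a$. The heads therefore meet at most $2|S^*|+1$ regions, as claimed.

Let $S_a$ be the set of values of $\gamma_a$ that are, or are endpoints of, the regions met. Its size is at most a constant $K$. Any $h\in\mathrm{Aut}_{S_a}$ preserves each of these regions. Taking $h$ on them and the identity elsewhere gives:

$(*)$ For each $h\in\mathrm{Aut}_{S_a}$ there is $h'\in\mathrm{Aut}$ fixing the values of $\gamma_a$, with $h'P_{a,j}=hP_{a,j}$ whenever $a+j\le e(a)$.

*Contradiction.* Colour $[a,a+j]$ by the orbit of $(S_a,P_{a,0},\dots,P_{a,j})$. Take $R$ from Lem. 10. If $n-2$ reaches the bound of Lem. 12, there is an $R$-fold repetition, given by $a$ and numbers $n_r,a_r$. Let $\pi_r$ witness the equalities of colours, and write $\gamma_{a_r}=\zeta_r\gamma_a$. Put
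$$S=S_a,\qquad Q_r=P_{a,n_r},\qquad \mathcal H_r=\{hP_{a,j}: j<n_r,\ h\in\mathrm{Aut}_S\}.$$

Clearly $\varphi_r(Q_r)=Q_{r+1}$ and $\mathcal H_r\cup\{Q_r\}\subseteq\mathcal H_{r+1}$. For $hP_{a,j}\in\mathcal H_r$, apply $(*)$ at $a_r$ to $\pi_rh\pi_r^{-1}$. The resulting $h'$ fixes $\zeta_r$ and $S$, so
$$\varphi_r(hP_{a,j})=(h'P_{a_r,j})\zeta_r=h'P_{a,\,a_r-a+j}\in\mathcal H_{r+1}.$$

Finally, $(*)$ at $a$ shows that $(hP_{a,j})\gamma_a$ has level $m-\tau_{a+j}$. So over $\gamma_a$, each member of $\mathcal H_R$ has a greater level than $Q_R$. This contradicts Lem. 10. ∎

**Proof of Theorem 7.** Start with the initial pair at time $t_0=0$. In round $j\ge1$, apply Lem. 16 at time $t_{j-1}$, and stop if $s=m$. Otherwise let $(s,t_j]$ be the hill and $z_j$ its word. Let the *pivot* $Y_j$ be the configuration of side 2 at time $s$. Continue from the valid pair $(Y_j\cdot u_j,\ Y_j\cdot z_j)$ given by Lem. 14.

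The pivot $Y_1$ is reached from an initial configuration. The pivot $Y_{j+1}$ is reached from $Y_j$ by reading $u_j$ or $z_j$ and then a factor of $w$. Let $b_j+1$ be the least height on the run just described that leads to $Y_j$. That run leaves the bottom $b_j$ symbols untouched. By Lem. 16 and $|u_j|,|z_j|\le\ell$, the height of $Y_j$ is at most $b_j+H$. Hence $b_1=0$ and $b_{j+1}\le b_j+H$.

Fix a completed round $J$, and list the $j\le J$ such that $b_j\le b_{j'}$ for all $j'\in[j,J]$. The list starts with 1, and $b_j$ increases by at most $H$ from one entry to the next. For each entry, write $Y_j=q\beta\gamma$ with $|\gamma|=b_j$. Take the head $(q[u_j]\beta,\ q[z_j]\beta)$, the stack $\gamma$ and the time $t_j$.

These form a ladder. Conditions 1–3 follow from the height bounds and validity. For condition 4, the run to the next listed pivot leaves $\gamma$ untouched. It reads $u_j$ or $z_j$, and then only values dated after $t_j$ and no later than the next listed time. The two words in the next head have such dates too.

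By Lem. 18, every list has at most a constant number $n^*$ of entries. Consider the corresponding sequences of numbers $b_j$. Passing from $J$ to $J+1$ deletes the trailing entries larger than $b_{J+1}$ and appends $b_{J+1}$. This strictly decreases the sequence in the lexicographic order in which a proper extension counts as smaller. So the sequences are distinct, and there are at most $(H+2)^{n^*}$ completed rounds.

At time $t_j$ both heights are at most $jH+c\ell+1$. By Lem. 16, the next round advances time by at most $L(jH+c\ell+1)+\ell$. The final round reaches $m$, so $m$ is bounded by a constant. ∎

## 8 Conclusion

For closure-free programs that only compare their integers, a computable amount of bounded checking proves contextual equivalence. This covers unsynchronised inner recursion together with well-bracketed state and re-entrant callbacks.

The result is one of decidability only. The bound in Lem. 12 is found by exhaustive search, and we have neither a complexity estimate nor an implementation. We also leave open which restricted forms of closure can be admitted, and which other data domains have a counterpart of Lem. 13.

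## A From Modules to Automata

**Proof of Proposition 8.** *A finite interface.* Fix two abstract names for each function type occurring in the type of $M$. (Using two names is the data-independence argument of [15].) Close each abstraction of $M$ by replacing the names of enclosing abstractions with their own closed forms. Let $\mathit{Fn}_M$ be the finite set of these closed abstractions and the fixed names.

By closure-freeness, no other substitution changes an abstraction. So if the opponent uses only the fixed names, every function value arising from $M$ lies in $\mathit{Fn}_M$. Define $\mathit{Fn}_N$ likewise.

The *slot LTS* differs from the LTS in two ways. The opponent uses only the fixed names, with no freshness condition. Indices range over $(|\mathit{Fn}_M|+1)(|\mathit{Fn}_N|+1)$ *slots*; a proponent pattern may use any slots, and overwrites them from left to right. We show that $M,N$ have the same complete traces iff they have the same complete slot traces.

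Let $t'$ be a complete slot trace of $M$. Replay its run with fresh names and indices, directing each call of a slot to the index that last wrote it. Reduction never inspects names, so this gives a complete trace $t$ of the same length. If $N$ produces $t$, then mapping names and indices back shows that $N$ produces $t'$.

Conversely, let $t$ be a complete trace of $M$ but not of $N$, and let $t_0$ be its longest prefix produced by $N$. The available opponent moves and completeness depend only on the trace. Hence the next move is the proponent's. At that point $N$ diverges, or its move differs in kind, in a constant, or in the name called.

Map all abstract names to the fixed ones, preserving types and keeping the two called names distinct if they differ. Associate with each index the pair of its resulting values in $M$ and $N$. The second component is undefined for indices introduced after $t_0$. Give each such pair its own slot. A slot is then always overwritten by the same value, both in the run of $M$ and in the run of $N$ on $t_0$. So $M$ produces the relabelled trace, and $N$ still fails after $t_0$.

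*The automaton.* A *frame* consists of the remaining expression of one function activation and the locations allocated by that activation. We regard elements of $\mathit{Fn}_M$ as atomic. Reduction steps other than application consume a construct of the function body, and the size of a program value is bounded by its type. So there are computably many frames, up to location names and the integers they contain. By closure-freeness, a frame's locations are inaccessible to other frames.

The state holds the current frame, the global store and the slots, with integers kept in registers. Internal reductions are silent. An internal application pushes the caller's frame, and its return pops that frame. A proponent call pushes the frame marked as external, and an opponent return requires and pops such a frame. An opponent call pushes a marker, and a finished frame above a marker pops it and makes a proponent return. Initially there is one marker above a bottom symbol.

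A move is spelled by one letter of value 0, whose tag is the move with its integers erased, followed by one letter for each integer. The automaton checks proponent moves against its state and records opponent moves. It accepts between moves, on the opponent's turn, when the bottom symbol is on top. It is deterministic, and on integer words it accepts exactly the complete slot traces.

Finally, let $[-n_0,n_0]$ contain the literals of both modules. Keep its integers in registers throughout, and reject any other value in that interval. Every remaining rational word is mapped to an integer word by an automorphism fixing the interval. So the automata for $M$ and $N$ agree on rational words of a given length iff they agree on integer words of that length. Take their disjoint union and apply Thm. 3. ∎

**Proof of Lemma 9.** Increasing $k$ if necessary, use new initial modes that silently create the given configurations above a new bottom symbol. Modes with that symbol reject and loop on every letter.

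The silent run from a one-symbol configuration $qZ$ uses at most $2k$ values. It is therefore a run of an ordinary deterministic pushdown automaton. We can decide whether it empties the stack, stops at a nonempty $q'\beta$, or diverges, and the answer depends only on the orbit of $(q,Z)$.

In the first case, use a single popping rule. In the second, give $(q,Z)$ the acceptance status and reading transitions of $q'\beta$. In the third, use a rejecting loop. Direct missing reading transitions to a rejecting sink. Finally, apply an automorphism to make the initial values positive integers. ∎

## B Proofs for the Up-to Techniques

**Proof of Lemma 10.** Say that a pair $D$ *holds* at $\sigma$ if $\mathrm{lev}(D\sigma)\ge\lambda$. We use two facts.

(a) Substitution does not lower the level of a pair, and $\sigma\equiv_n\sigma'$ implies $E\sigma\equiv_nE\sigma'$.

(b) If $\mathrm{lev}(D)\ge e$ and $\sigma\equiv_{\lambda-e}\sigma'$, then $D$ holds at $\sigma$ iff it holds at $\sigma'$.

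Fact (a) is immediate. For (b), take a word shorter than $\lambda$. If it meets a leaf at depth below $e$, that leaf is the same in both trees, and they agree on the word under any assignment. Otherwise neither tree's answer depends on which of $\sigma,\sigma'$ is used.

Let $R$ exceed by 2 the number of $\mathrm{Aut}_S$-orbits of $\mathcal V\sqcup\mathcal V^2$ when $|S|=K$. Let $A_r$ be the set of assignments at which all of $\mathcal H_r$ holds. It is $\mathrm{Aut}_S$-invariant. Put $\psi_r(\sigma)=\pi_r^{-1}(\zeta_r\sigma)$, so that $\varphi_r(Q)$ holds at $\sigma$ iff $Q$ holds at $\psi_r(\sigma)$. Then
$$A_{r+1}\subseteq A_r,\qquad \psi_r(A_{r+1})\subseteq A_r,\qquad Q_r\text{ holds throughout }A_{r+1}.$$
Suppose that $Q_R$ fails somewhere in $A_R$. Applying the maps $\psi_r$, we see that each $Q_r$ fails somewhere in $A_r$.

We construct pairs $D_r$ that hold at the same members of $A_r$ as $Q_r$, starting with $D_0=Q_0$. By (a), their levels $e_r$ are below $\lambda$.

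Given $D_r$, write $E\approx_{r+1}F$ if $E\sigma\equiv_{\lambda-e_r}F\sigma$ for all $\sigma\in A_{r+1}$. Call a variable *solved at stage $r+1$* if it is related to a tree whose root is an inner node. Both notions are $\mathrm{Aut}_S$-invariant. Let $\theta$ send each solved variable to such a tree, and each unsolved variable to a chosen *representative* of its class. These choices need not respect the group action.

For $\sigma\in A_{r+1}$ we have $\theta\sigma\equiv_{\lambda-e_r}\sigma$. By (a), the same holds for every iterate $\theta^j$. By induction on $j$, every leaf of $\theta^j(x)$ at depth below $j$ is a representative. Put
$$D_{r+1}=\varphi_r(D_r)\,\theta^{\lambda}.$$
Then $e_{r+1}\ge e_r$. For $\sigma\in A_{r+1}$, fact (b) shows that $D_{r+1}$ holds at $\sigma$ iff $\varphi_r(D_r)$ does. This happens iff $D_r$, equivalently $Q_r$, holds at $\psi_r(\sigma)$, and hence iff $Q_{r+1}$ holds at $\sigma$. This completes the construction.

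The sets $A_r$ decrease and the levels $e_r$ do not. So the set of solved variables and the relation on variables can only grow. We show that one of them grows strictly from stage $r$ to stage $r+1$, for $1\le r<R$.

Let $E,F$ be the subtrees of $D_r$ at a differing node of depth $e_r$. Since $D_r$ holds throughout $A_{r+1}$, we have $E\approx_{r+1}F$. Their roots cannot both be inner nodes, because $A_{r+1}\ne\emptyset$ and $\lambda-e_r\ge1$. So one of them is a stage-$r$ representative $x$. If the other has an inner root, then $x$ becomes solved. Otherwise the other is a different stage-$r$ representative, and two classes merge.

This gives $R-1$ strict increases of an invariant subset of $\mathcal V\sqcup\mathcal V^2$, which exceeds the number of orbits. ∎

**Proof of Lemma 12.** We adapt the usual proof of Birkhoff's recurrence theorem [3]. The restriction of a window system to a window is again a window system. So each candidate $\Lambda$ can be tested by finite enumeration, and it suffices to show that some $\Lambda$ works.

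Suppose none does. Let $\Omega$ be the set of systems on $\mathbb N$ that have no $R$-fold repetition and in which every $[0,n]$ is a window. It is a closed subset of a product of finite sets, and it is nonempty by König's lemma.

For $\omega\in\Omega$, let $T(\omega)$ contain those $\omega'\in\Omega$ whose every restriction to an interval $[0,n]$ occurs in $\omega$ at a positive offset. This set is closed. It is nonempty by condition 2 of Def. 11 and König's lemma. Moreover, $\omega'\in T(\omega)$ implies $T(\omega')\subseteq T(\omega)$.

By compactness and Zorn's lemma, there is a minimal nonempty closed set $\Omega_0$ that contains $T(\omega)$ for all its members $\omega$. For any such member, minimality gives $T(\omega)=\Omega_0$, so $\omega\in T(\omega)$.

Put $n_0=0$. Given $n_r$, choose a positive offset $a_r$ at which the restriction of $\omega$ to $[0,n_r]$ recurs, and put $n_{r+1}=a_r+n_r$. This yields an $R$-fold repetition in $\omega$, a contradiction. ∎

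## C Proofs for Separation of Data

**Proof of Lemma 13.** Assume $m>0$, and fix the tags of a distinguishing word of length $m$. The *vertices* are the positions $1,\dots,m$ together with some *fixed* vertices: one for each initial value, and a vertex $o$ of value 0. Fixed vertices count as earlier than all positions. Write $x_i$ for the value of vertex $i$, and $[\cdot]$ for the indicator of a condition.

For $x\in\mathbb Q_{>0}^m$, let $F(x)$ be the difference of the two acceptance indicators. Since the initial values are positive, every order type over them is realised by positive values. Hence $F\ne0$.

*Step 1: runs have small boundaries.* A *symbolic run* is a sequence of rules in which each register is labelled by the vertex it was copied from. Its *condition* is the product of its comparisons, and its *graph* joins the vertices it compares. By determinism, $F$ is a finite signed sum of conditions of accepting symbolic runs.

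Put $\kappa=(c+2)k$. Each symbolic run has a decomposition of $[1,m]$ such that, for each node $I$, some $\kappa$ vertices cover all edges leaving $I$.

To see this, call a part of the run a *piece* if it starts at some $q\beta\gamma$ with $|\beta|\le c$, and lasts until $\gamma$ is exposed or the run ends. Let $I$ be the positions it reads. During the piece, only vertices in $I$, $q$ or $\beta$ are compared. Afterwards, the only accessible vertices of $I$ are those in its final state. So the vertices of $q$, $\beta$ and the final state form a cover.

A piece with $|\beta|\ge2$ splits into a piece for the top symbol and one for the rest. A piece with $|\beta|=1$ splits into its first step and a piece for the word pushed. Singletons cover their own edges. Discarding empty intervals gives the decomposition.

*Step 2: expansion.* This step is modelled on the standard basis for Heaviside functions of a hyperplane arrangement [14]. A *monomial* is a product with one factor for each position $j$. That factor is $[x_{p(j)}=x_j]$ or $[x_{p(j)}<x_j]$, where the *parent* $p(j)$ is earlier than $j$. If $p(j)=o$, the factor is the strict one, which equals 1.

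For $0\le a\le m$, let $p_a(j)$ be the first of $j,p(j),p^2(j),\dots$ that is fixed or at most $a$. The fibres of $p_a$ are the *$a$-classes*. We claim that the condition of a run is an integer combination of monomials satisfying:

$(\dagger)$ For every $a$, each $a$-class other than that of $o$ is connected in the graph of the run.

We eliminate the positions from $m$ down to 1. After eliminating those above $a$, each term is a product of their factors and of comparisons between remaining vertices other than $o$. We maintain that its $a$-classes satisfy $(\dagger)$, and that distinct compared vertices have $a$-classes joined by an edge.

To eliminate $a$, write each comparison of $x_a$ with an earlier $x_i$ as an integer combination of $1$, $[x_i\le x_a]$ and $[x_i<x_a]$, and multiply out. In a term with no lower bound on $x_a$, put $p(a)=o$.

In any other term, split into cases according to which listed lower bound is the first strongest one. If that bound comes from vertex $i$, the case is a conjunction of comparisons between $x_i$ and the vertices of the other bounds. Drop the other bounds and put $p(a)=i$. Expand a remaining $[x_i\le x_a]$ as $[x_i=x_a]+[x_i<x_a]$. The classes of $a$ and $i$ are joined by an edge, so their union is connected. Each new comparison is justified by an edge from the old class of $a$. This proves the claim.

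*Step 3: the choice of $w$.* Define the *base point* of a monomial by $w_j=w_{p(j)}$ for an equality factor, and $w_j=w_{p(j)}+(\ell+1)B^{-j}$ for a strict one. Fixed vertices keep their values. In the strict case $w_j$ lies just above its parent, below all larger earlier values.

Compare order types over the fixed vertices lexicographically. At the first position where they differ, the smaller type places the new value lower among the earlier ones. The base point then has the least order type satisfying its monomial.

Two monomials whose base points have the same order type are the same function. Indeed, the order type determines which factors are equalities, and it determines each parent up to equality of values. Vertices with equal values in the base point are linked by equality factors, so each monomial implies the other.

Collect equal monomials in the expansion of $F$. Among those with nonzero coefficient, choose the one with the least base point $w$. All the others vanish at $w$, so $F(w)\ne0$. Take a run whose expansion contains this monomial, and use the parents and base point from that expansion. With the decomposition from Step 1, item 1 and $(\dagger)$ hold.

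*Step 4: separation.* A value dated $j>a$ differs from $w_{p_a(j)}$ by at most
$$\ell B^{-j}+(\ell+1)\sum_{i>a}B^{-i}\ <\ 3(\ell+1)B^{-a-1}=B^{-a}/2.$$
For a node $I=(a,b]$, put
$$U=\{p_a(j):j\in I\},\qquad V=\{p_b(j):j>b\}\cap I.$$
The corresponding classes meet both $I$ and its complement. By $(\dagger)$, each of them except that of $o$ contains a vertex of the cover. So $|U|\le\kappa+1$ and $|V|\le\kappa$. Let
$$S_I=\{w_i,\ w_i\pm B^{-a}/2,\ w_i\pm B^{-b}/2\ :\ i\in U\cup V\}.$$

Suppose a gap of $S_I$ contains a value $v$ dated in $I$ and a value $v'$ dated outside $I$. For some $i\in U$ we have $|v-w_i|<B^{-a}/2$, and hence $|v'-w_i|<B^{-a}/2$.

Also $|v'-y|<B^{-b}/2$ for some $y$ that is either a multiple of $B^{-a}$ or the value of a vertex in $V$. (Take $y=v'$ if $v'$ is dated at most $a$, and $y=w_{p_b(j)}$ if it is dated $j>b$.) If $y$ is a multiple of $B^{-a}$, then $|y-w_i|<B^{-a}$ forces $y=w_i$.

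In both cases $y$ and $y\pm B^{-b}/2$ belong to $S_I$, so $0<|v-y|<B^{-b}/2$. This is impossible, since $v$ and $y$ are multiples of $B^{-b}$. ∎

**Proof of Lemma 14.** Let $X=qZ\gamma$. On $z$, the configuration $qZ$ empties its stack in some state $p$. This run has a parse tree whose nodes are labelled by a mode and the state in which that mode's symbol is finally removed. A silent node is a leaf. A reading node contributes one letter and has a child for each symbol pushed.

Since $|z|\ge c^O$, some branch has more than $O$ nodes. So some $\pi$ fixing the values of $(q,Z)$ maps the label of a node to the label of a proper ancestor. Replace the ancestor's subtree by the $\pi$-image of the descendant's subtree. This gives a shorter word $u$ that also empties $qZ$ in state $p$. Each value of $u$ lies in the same region of the values of $(q,Z)$ as some value of $z$.

Let $A$ be the set of values of $q$, $Z$ and $p$. Values of $p$ come from $(q,Z)$ or from $z$. Hence every value of $u$ that lies in $A$ is a value of $z$, and every gap $J$ of $A$ that meets $u$ has a value of $z$ in its closure.

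For such a gap, take the largest $j\in(s,t]$ with $w_j$ in its closure. Each endpoint of $J$ other than $w_j$ is dated before $j$, so it is a multiple of $B^{-(j-1)}$. By Lem. 13(1), its distance from $w_j$ is at least $(\ell+1)B^{-j}$. Thus $J$ contains at least $\ell$ values dated $j$. As $|u|<\ell$, an element of $\mathrm{Aut}_A$ moves all values of $u$ to values dated in $(s,t]$. For this new $u$ we still have $X\cdot u=X\cdot z$.

The languages of $Y\cdot u$ and $X\cdot u$ agree on words shorter than $m-s-|u|$, and this number exceeds $m-t$. We may therefore replace $X\cdot z$ by $Y\cdot u$ in the valid pair $(X\cdot z,\ Y\cdot z)$. ∎
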